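# A Time–Sample Tradeoff for Blind Separation of Constant Modulus Sources at Any Fixed Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**—An array of $p$ sensors takes $N$ independent samples of $d\le p$ independent, circular constant modulus or square QAM sources, in Gaussian noise of unknown covariance. Assume that the signal-to-noise ratio of the weakest channel mode is at least a fixed positive number. We prove that for every $N\ge Cp$, with high probability, all sources can be separated blindly to within a factor $1-Cp/N$ of the Wiener receiver, in time $N^{C}(N/p)^{Cp^2/N}$. The constant $C$ depends only on the bound on the signal-to-noise ratio. Thus any fixed fraction of $p^2$ samples suffices in polynomial time, and a superlinear number suffices in subexponential time. The proof rests on a one-sided form of persistence of excitation, which holds at order $k$ with $O(p^2/k)$ samples and no logarithmic loss. For $p\ge 2d$ and colored noise, the exponent $p^2/N$ matches a lower bound on the degree of polynomial tests.

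**Index Terms**—Blind source separation, constant modulus signals, finite sample analysis, persistence of excitation, random matrices, semidefinite programming.

## I. INTRODUCTION

The constant modulus (CM) criterion [1], [2] lets a receiver separate co-channel signals without training. The analytical constant modulus algorithm (ACMA) [3] treats products of beamformer weights as new unknowns and solves a linear system. Leshem, Petrochilos, and van der Veen [4] called a data set persistently exciting when this system has the largest possible rank. They proved that $d(d-1)+1$ noise-free samples of $d$ continuous CM sources have this property almost surely, and they examined its relevance in noise by simulating condition numbers. In noise, ACMA tends to the Wiener receiver as the number of samples tends to infinity [5].

An array of $p$ sensors that knows the signal direction needs only $O(p)$ samples to approach the optimal receiver [6]. The guarantees for efficient blind methods are much weaker. Independent component analysis (ICA) in unknown Gaussian noise is possible with polynomially many samples [7]–[9]. For noise-free square mixtures, Auddy and Yuan [10] showed that linearly many samples suffice if computation is unlimited. They also gave an efficient method at the quadratic scale, and evidence that this scale is necessary up to logarithmic factors. (A nearly linear bound for standard ICA was stated earlier in [11]. The evidence in [10] points the other way, and we use neither result.) Lattice reduction [12] and higher order linearization [13] can exploit fewer equations, but they need exact or nearly exact data.

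This paper covers the whole range between linear and quadratic sample sizes, in noise. We consider independent circular CM or quadrature amplitude modulation (QAM) sources, with a fixed lower bound on the signal-to-noise ratio (SNR) of the weakest channel mode. The channel, the alphabets, and the noise covariance are unknown. Theorem 5 shows that $N\ge Cp$ samples give all $d$ Wiener beamformers, with relative loss $O(p/N)$, in time

$$N^{C}(N/p)^{Cp^2/N}.$$

For $N=\varepsilon p^2$ with fixed $\varepsilon\le 1$, the time is $p^{O(1/\varepsilon)}$. For $N=p^{1+a}$ with $0<a<1$, it is $\exp(O(p^{1-a}\log p))$. We know of no earlier guarantee of either kind for noisy separation.

Related tradeoffs are known for tensor principal component analysis and parity constraints [14]–[17]. Those models have independent noise entries and one hidden vector. Here the $p^4$ empirical fourth moments are strongly dependent, and there are $d$ nonorthogonal hidden vectors. Two-sided concentration also fails when $N\ll p^2$: a beamformer aligned with one sample has empirical fourth moment of order $p^2/N$. CM sources, however, *lower* the fourth moment, so a lower bound is enough. Our main technical result, Theorem 9, proves such a bound for a convex relaxation. The proof writes the fourth-order fluctuation of the data as a conditional expectation of a decoupled Gaussian one.

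Several tools are borrowed. The relaxation is the symmetric extension hierarchy of [18], which is close to the bosonic method of [15]. Its spectral constraints and Gaussian rounding follow Ma, Shi, and Steurer [19]. The Hessian of the log characteristic function comes from [20] and [8]. Lemma 6 follows the moment method of Haagerup and Thorbjørnsen [21] and Buchholz [22]. A different comparison with Gaussians is used for moment certificates in [23].

Section II sets up the model. Section III turns a rough estimate of a source direction into an accurate one. Section IV finds the rough estimates and proves the main theorem. Section V establishes the required persistence of excitation, and Section VI gives the lower bound.

## II. THE SEPARATION PROBLEM

We observe independent and identically distributed (i.i.d.) vectors

$$x(n)=As(n)+e(n),\qquad n=1,\dots,N, \tag{1}$$

where $A=[a_1,\dots,a_d]\in\mathbb C^{p\times d}$. Fix $0<\gamma\le1$ and assume the following.

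**A1)** The entries of $s$ are independent and satisfy

$$E|s_i|^2=1,\qquad |s_i|\le 1/\gamma,\qquad \kappa_i:=2-E|s_i|^4\ge\gamma,$$

$$Es_i=Es_i^2=E|s_i|^2s_i=E|s_i|^2s_i^2=0.$$

**A2)** The noise $e\sim\mathcal{CN}(0,\Sigma)$ is independent of $s$. The matrix $R=AA^H+\Sigma$ is invertible, and $A^HR^{-1}A\succeq\gamma I$.

Every CM source with $Es_i=Es_i^2=0$ satisfies A1). This includes uniform phases and $L$-ary phase-shift keying (PSK) with $L\ge3$. Square QAM satisfies it with $\gamma=1/2$.

If $\Sigma$ is invertible and $\gamma<1$, the inequality in A2) says that the least eigenvalue of the SNR matrix $A^H\Sigma^{-1}A$ is at least $\gamma/(1-\gamma)$. It also holds for every invertible noise-free mixture. The receiver knows only $d$ and $\gamma$.

The squared correlation between the output $w^Hx$ and source $i$ is

$$q_i(w)=\frac{|w^Ha_i|^2}{w^HRw}. \tag{2}$$

Its maximum $q_i^\star=a_i^HR^{-1}a_i$ is attained by the Wiener beamformer $R^{-1}a_i$.

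The letters $c,C$ denote positive constants that depend only on $\gamma$ and may change from line to line. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|X\|_{L^\ell}=(E\|X\|^\ell)^{1/\ell}$. Running times count arithmetic operations, with Gaussian sampling and eigendecomposition as polynomial-cost primitives.

Call a random vector $\xi\in\mathbb C^m$ *admissible* if its entries are independent and each is a source obeying A1), a standard complex Gaussian, or zero. For $N\ge m$ independent copies, the sub-Gaussian covariance bound [24, Ch. 4] gives

$$\Big\|\frac1N\sum_n\xi(n)\xi(n)^H-E\xi\xi^H\Big\|_{L^{2m}}\le C\sqrt{m/N}. \tag{3}$$

Assume $N\ge Cp$. We spend half the data on the sample covariance $\hat R$, and let $N$ now count the other half. Put

$$y=\hat R^{-1/2}x=\sum_i r_ib_is_i+e',\qquad r_i>0,\quad\|b_i\|=1. \tag{4}$$

By (3), with probability at least $1-e^{-p}$, the covariance $Q=\hat R^{-1/2}R\hat R^{-1/2}$ of $y$ satisfies $\|Q-I\|\le C\sqrt{p/N}\le1/2$. We condition on such an $\hat R$.

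Then $(\gamma/2)I\preceq A^H\hat R^{-1}A\preceq2I$. With $B=[b_1,\dots,b_d]$, $\omega_i=\kappa_ir_i^4$, and $\Lambda=4/\gamma^3$, it follows that

$$\Lambda^{-1}I\preceq B^HB\preceq\Lambda I,\qquad\Lambda^{-1}\le\omega_i\le\Lambda. \tag{5}$$

Let $z_i$ be the normalized $i$th column of $B(B^HB)^{-1}$. These zero-forcing vectors satisfy

$$z_i^Hb_j=0\ \ (j\ne i),\qquad z_i^Hb_i\ge\Lambda^{-1/2},\qquad\sum_iz_iz_i^H\preceq\Lambda I. \tag{6}$$

Distances between unit vectors are taken up to phase. By (6), distinct $b_i$ are at least $\Lambda^{-1/2}$ apart.

## III. SEPARATION FROM A ROUGH ESTIMATE

Fix a small constant $\theta>0$. For $\|w\|\le1$, put $\chi=\exp(2\imath\theta\,\mathrm{Re}\,w^Hy)$ and

$$\Gamma(w)=\frac{E[\chi yy^H]}{E\chi}-\frac{E[\chi y]\,E[\chi y^H]}{(E\chi)^2}.$$

Let $G(w)$ be the Hermitian part of $\theta^{-2}(\Gamma(w)-\Gamma(0))$. Define $\hat G(w)$ in the same way from sample averages.

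*Lemma 1:* For $\|w\|\le1$,

$$G(w)=\sum_j\lambda_jb_jb_j^H,\qquad\frac{|w^Hb_j|^2}{2\Lambda}\le\lambda_j\le2\Lambda|w^Hb_j|^2. \tag{7}$$

With probability at least $1-Ce^{-p}$,

$$\sup_{\|w\|\le1}\|\hat G(w)-G(w)\|\le\epsilon:=C\sqrt{p/N}. \tag{8}$$

*Proof:* The matrix $\Gamma(w)$ is the mixed Hessian of $\log E\exp(\alpha^Ty+\beta^T\bar y)$ at $(\alpha,\beta)=(\imath\theta\bar w,\imath\theta w)$. By independence it is a sum of contributions from the noise and from each source. The Gaussian contribution does not depend on $w$. For source $j$, A1) gives

$$\partial_\alpha\partial_\beta\log Ee^{\alpha s_j+\beta\bar s_j}=1-\kappa_j\alpha\beta+O(|\alpha|^3+|\beta|^3).$$

Substitute $\alpha=\imath\zeta$ and $\beta=\imath\bar\zeta$, where $\zeta=\theta r_jw^Hb_j$. This yields $\lambda_j=\omega_j|w^Hb_j|^2(1+O(\theta))$, and (7) follows for small $\theta$. The bound (8) is proved in the Appendix. □

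For the rest of this section assume (8), with $\epsilon$ small. Since (8) is uniform, $w$ may depend on the data.

We use one elementary perturbation bound. Let $b$ be a unit vector, and let $u$ be a unit eigenvector of $\hat G$ with eigenvalue $\lambda'>0$. Projecting $\hat Gu=\lambda'u$ onto $b^\perp$ gives, for any $\lambda$,

$$\mathrm{dist}(u,b)\le\sqrt2\,\|\hat G-\lambda bb^H\|/\lambda'. \tag{9}$$

Call $w$ an *$a$-selector* for source $i$ if $\|w\|\le1$, $|w^Hb_i|\ge\frac12\Lambda^{-1/2}$, and $|w^Hb_j|\le a$ for all $j\ne i$. By (5), (7), and (8), such a vector satisfies

$$\lambda_i\ge\Lambda^{-2}/8,\qquad\|\hat G(w)-\lambda_ib_ib_i^H\|\le Ca^2+\epsilon. \tag{10}$$

The leading eigenvector of $\hat G(w)$ is then within $C(a^2+\epsilon)$ of $b_i$.

*Lemma 2:* Fix positive constants $c_1,\delta,t_0$, and let $\epsilon$ be small enough in terms of these and $\gamma$. Given a subspace $V_0$ of dimension at most $t_0$, a bounded number of evaluations of $\hat G$ yields a list of unit vectors with two properties.

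- a) Each member is within $\delta$ of some $b_j$.
- b) If the projection of $b_i$ onto $V_0$ has norm at least $c_1$, then some member is within $\delta$ of $b_i$.

*Proof:* Take $\eta\le c_1$ small and assume $\epsilon\le\eta^4/2$. The constants $C$ in this proof do not depend on $\eta$.

Given $V_t$, choose a $\frac12$-net of its unit sphere. For each net point $w$, adjoin the eigenvectors of $\hat G(w)$ with eigenvalue above $\eta^4$. Call the resulting space $V_{t+1}$. Since $G(w)\succeq0$ and $\mathrm{tr}\,G(w)\le2\Lambda^2$, each net point adds at most $C\eta^{-4}$ dimensions. After $\lceil\eta^{-2}\rceil$ steps we have a space $V$ of bounded dimension.

Now run through an $\eta$-net of the unit ball of $V$. Accept $w$ if the largest eigenvalue of $\hat G(w)$ is at least $\Lambda^{-2}/16$ and the second largest is at most $\eta$. For each accepted $w$, list the leading eigenvector.

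To prove a), note that by (5) the ordered $\lambda_j$ are at most $\Lambda$ times the ordered eigenvalues of $G(w)$. For an accepted $w$, all but one of the $\lambda_j$ are therefore at most $C\eta$. By (9), the listed vector is within $C\eta\le\delta$ of the remaining $b_j$.

To prove b), let $P_t$ project onto $V_t$. If $\|P_tb_j\|\ge\eta$, some net point has $|w^Hb_j|\ge\eta/2$, so $G(w)\succeq(\eta^2/8\Lambda)b_jb_j^H$. The compression of this $G(w)$ to $V_{t+1}^\perp$ has norm at most $2\eta^4$. Hence

$$\|P_tb_j\|\ge\eta\quad\Longrightarrow\quad\|(I-P_{t+1})b_j\|\le C\eta.$$

The increments $(P_{t+1}-P_t)z_i$ are orthogonal, so one of them has norm at most $\eta$. For that $t$, put $w=P_tz_i$. Every $j$ with $\|P_tb_j\|\ge\eta$, including $j=i$, satisfies $|w^Hb_j-z_i^Hb_j|\le C\eta$. Every other $j$ satisfies $|w^Hb_j|\le\eta$.

By (6), the net point nearest to $w$ is a $C\eta$-selector for $i$. For small $\eta$, (10) shows that it is accepted and gives a vector within $\delta$ of $b_i$. □

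*Lemma 3:* There is a constant $\delta_0>0$ such that, for small $\epsilon$, estimates of all the $b_i$ with error at most $\delta_0$ can be improved to error $C\epsilon$ in polynomial time.

*Proof:* Suppose the estimates $\hat b_j$ have error at most $\delta\in[\epsilon,\delta_0]$. For each $i$, find $w$ in the unit ball with

$$\mathrm{Re}\,w^H\hat b_i\ge\Lambda^{-1/2}-2\delta,\qquad|w^H\hat b_j|\le2\delta\quad(j\ne i).$$

These constraints are convex, and a phase multiple of $z_i$ meets them with slack $\delta$. Every solution is a $3\delta$-selector. By (10), it gives a new estimate with error at most $C(\delta^2+\epsilon)\le\delta/2+C\epsilon$. Repeat $O(\log N)$ times. □

## IV. SEPARATION WITH FINITELY MANY SAMPLES

It remains to find the subspaces needed in Lemma 2. Let $S^k(\mathbb C^p)$ be the space of symmetric tensors of order $k$. Take a positive semidefinite operator of trace one supported on $S^{k+1}(\mathbb C^p)$, and form its partial trace over $k-1$ factors. Let $\mathcal D_k$ be the set of all operators $\rho$ on $\mathbb C^p\otimes\mathbb C^p$ obtained in this way.

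The set $\mathcal D_k$ is convex and contains $(ww^H)^{\otimes2}$ for every unit $w$. Each $\rho\in\mathcal D_k$ satisfies $F\rho=\rho$, where $F$ swaps the two factors. Its two partial traces agree, and we denote them by $\rho_1$.

Define the linearized contrast and the source weights by

$$J(\rho)=2-\frac1N\sum_n\mathrm{tr}\big[\rho\,(y(n)y(n)^H)^{\otimes2}\big],\qquad\pi_i(\rho)=(b_i\otimes b_i)^H\rho\,(b_i\otimes b_i).$$

Additivity of cumulants gives $E(yy^H)^{\otimes2}=(I+F)Q^{\otimes2}-\sum_i\omega_i(b_ib_i^H)^{\otimes2}$. Hence, uniformly in $\rho\in\mathcal D_k$,

$$EJ(\rho)=\sum_i\omega_i\pi_i(\rho)+O(\sqrt{p/N}). \tag{11}$$

We say that the data are *persistently exciting of order $k$* if

$$J(\rho)\le\sum_i\omega_i\pi_i(\rho)+\Lambda^{-3}/8\qquad\text{for all }\rho\in\mathcal D_k, \tag{12}$$

$$J\big((z_iz_i^H)^{\otimes2}\big)\ge\Lambda^{-3}/2\qquad\text{for all }i. \tag{13}$$

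Condition (12) plays the role of the rank condition in [4]: it excludes spurious solutions of the linearized problem.

*Lemma 4:* Let the data be persistently exciting of order $k$. Suppose unit vectors $\hat b_j$ within $\delta\le\Lambda^{-3}/6$ of $b_j$ are known for $j$ in a proper subset $\mathcal F$ of the sources. In time polynomial in $N$ and $\binom{p+k}{k+1}$, one can draw a list of subspaces of dimension at most $C$. With probability at least $1-e^{-p}$, some $b_i$ with $i\notin\mathcal F$ has a projection of norm at least $c$ onto one of them.

*Proof:* Let $d'=d-|\mathcal F|$. Find $\rho\in\mathcal D_k$ such that

$$\begin{gathered}J(\rho)\ge\Lambda^{-3}/2,\qquad\rho\preceq(\Lambda/d')I,\qquad\rho_1\preceq(\Lambda/d')I,\\(\hat b_j\otimes I)^H\rho\,(\hat b_j\otimes I)\preceq\delta^2\rho_1\qquad(j\in\mathcal F).\end{gathered} \tag{14}$$

By (6) and (13), the average of $(z_iz_i^H)^{\otimes2}$ over $i\notin\mathcal F$ is feasible. The unknown in this semidefinite program has side $\binom{p+k}{k+1}$. Minimizing the largest violation solves it to additive accuracy $cp^{-10}$ in polynomial time. This error changes only constants below, so we omit it.

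For every vector $u$ we have $\|\rho^{1/2}(u\otimes b_j)\|^2\le\|u\|^2b_j^H\rho_1b_j$. Align phases and take $u=b_j-\hat b_j$. The triangle inequality and the last constraint in (14) give

$$\sum_{j\in\mathcal F}\pi_j(\rho)\le4\delta^2\sum_jb_j^H\rho_1b_j\le4\delta^2\Lambda\le\Lambda^{-4}/8.$$

On the other hand, (12) gives $\sum_j\pi_j(\rho)\ge3\Lambda^{-4}/8$.

Put $\sigma=(d'/\Lambda)\rho$. Then $\sigma$ and both its partial traces are at most $I$. Moreover, some $b=b_i$ with $i\notin\mathcal F$ satisfies

$$\pi:=(b\otimes b)^H\sigma(b\otimes b)\ge c_0:=\Lambda^{-5}/4.$$

Draw $Z\sim\mathcal{CN}(0,\sigma)$ and view it as a $p\times p$ matrix. Output the span of its first $\lceil16/c_0\rceil$ left singular vectors, and let $P$ project onto this span.

The variable $\zeta=b^HZ\bar b/\sqrt\pi$ is a standard complex Gaussian. Write $Z=\zeta Z_0+Z_1$, where $Z_0$ is the matrix form of $\sigma(b\otimes b)/\sqrt\pi$. Then $Z_1$ is independent of $\zeta$, and

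$$\|Z_0\|_F\le1,\qquad b^HZ_0\bar b=\sqrt\pi,\qquad EZ_1Z_1^H\preceq I,\qquad EZ_1^HZ_1\preceq I.$$

The matrix Gaussian tail bound [25] gives $\Pr(\|Z_1\|\ge t)\le2pe^{-t^2/2}$. Also $\Pr(|\zeta|\ge t)=e^{-t^2}$. Thus $\|Z_1/\zeta\|\le\sqrt{c_0}/4$ with probability at least $\frac12(4p)^{-32/c_0}$.

The $t$th singular value of $Z_0$ is at most $t^{-1/2}$. On the event just described, therefore,

$$|b^H(Z/\zeta)\bar b|\ge\tfrac34\sqrt{c_0},\qquad\|(I-P)Z/\zeta\|\le\tfrac12\sqrt{c_0},\qquad\|Z/\zeta\|\le2.$$

These inequalities imply $\|Pb\|\ge\sqrt{c_0}/8$. Repeating the draw $\lceil 2p(4p)^{32/c_0}\rceil$ times proves the lemma. □

*Theorem 5:* For each $\gamma\in(0,1]$ there are a constant $C$ and a randomized algorithm with the following property. Assume A1) and A2), and let $N\ge Cp$. From $N$ samples of (1), the algorithm computes beamformers $\hat w_1,\dots,\hat w_d$ in time

$$N^C(N/p)^{Cp^2/N}.$$

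With probability at least $1-C\exp(-p^{1/3})$, after a permutation,

$$q_i(\hat w_i)\ge\Big(1-\frac{Cp}{N}\Big)q_i^\star\qquad\text{for all }i=1,\dots,d. \tag{15}$$

*Proof:* By enlarging $C$, we may assume that $p$ is large. Take $k=\lceil C_1p^2/N\rceil$ with $C_1$ large. By Lemma 1 and Corollary 10 below, with the stated probability, (8) holds and the data are persistently exciting of order $k$.

Put $\delta=\min(\delta_0,\Lambda^{-3}/6)$ and start with $\mathcal F$ empty. Apply Lemma 2 to each subspace from Lemma 4. Every listed vector is within $\delta$ of some $b_i$. Since the $b_i$ are more than $4\delta$ apart, it represents a new source exactly when it is more than $2\delta$ from all earlier estimates.

Except with probability $e^{-p}$, such a vector exists, and we keep one. After $d$ rounds all sources are found. Lemma 3 then gives estimates $\hat b_i$ with error $C\sqrt{p/N}$.

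Output $\hat w_i=\hat R^{-1/2}\hat b_i$. The ratio $q_i(\hat w_i)/q_i^\star$ is the squared cosine of the angle between $Q^{1/2}\hat b_i$ and $Q^{-1/2}b_i$. This angle is $O(\sqrt{p/N})$, which proves (15).

For the running time, $\binom{p+k}{k+1}\le p^2$ if $k=1$. Otherwise

$$\binom{p+k}{k+1}\le(2ep/k)^{k+1}\le(N/p)^{3C_1p^2/N}.\qquad\square$$

## V. PERSISTENCE OF EXCITATION

We now work in $\mathbb C^m$, with $1\le k\le m$ and $Nk\ge m^2$. For a Hermitian operator $Z$ on $\mathbb C^m\otimes\mathbb C^m$, define

$$h(Z)=\max\Big\{0,\ \max_{\rho\in\mathcal D_k}\big(-\mathrm{tr}\,\rho Z\big)\Big\}.$$

The function $h$ is convex and positively homogeneous, and $h(Z)\le\|Z\|$. We first bound it in a Gaussian model whose two tensor factors are independent. Convexity will then transfer the bound to the data.

### A. The Decoupled Gaussian Case

Let $u_n,v_n\sim\mathcal{CN}(0,I_m)$ all be independent.

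*Lemma 6:* Let $\Pi_1,\dots,\Pi_N$ be fixed $D\times D$ matrices with $D\le4^m$. Suppose $0\preceq\Pi_n\preceq I$ and $\sum_n\Pi_n\preceq MI$ for an integer $M\ge m$. Then $X=\sum_n(u_nu_n^H-I)\otimes\Pi_n$ satisfies

$$\|X\|_{L^{2m}}\le C\sqrt{Mm}.$$

*Proof:* Put $\ell=2m$. Wick's formula gives

$$E\,\mathrm{tr}\prod_{t=1}^{\ell}(u_{n_t}u_{n_t}^H-I)=\sum_\tau m^{\nu(\tau)}\,\mathbf 1\{n_{\tau(t)}=n_t\text{ for all }t\}.$$

Here $\tau$ runs over permutations of $\{1,\dots,\ell\}$, and the integer $\nu(\tau)$ depends only on $\tau$. Subtracting $I$ removes all permutations with a fixed point.

If $\tau$ has $\#\tau$ cycles and no fixed point, we claim that

$$\Big\|\sum_{n\circ\tau=n}\Pi_{n_1}\cdots\Pi_{n_\ell}\Big\|\le M^{\#\tau}. \tag{16}$$

Attach an auxiliary copy of $\mathbb C^N$, with basis $f_n$, to each cycle. Put $\sum_nf_n^T\otimes\Pi_n$ at the leftmost position of the cycle and $\sum_nf_n\otimes\Pi_n$ at its rightmost position. Put $\sum_nf_nf_n^T\otimes\Pi_n$ at its other positions. Each factor acts as the identity on the other auxiliary spaces present.

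The product of these $\ell$ operators is the sum in (16). The two end factors of each cycle have norm $\|\sum_n\Pi_n^2\|^{1/2}\le\sqrt M$, and the others have norm at most one. This proves the claim.

Consequently,

$$E\,\mathrm{tr}X^\ell\le D\sum_\tau m^{\nu(\tau)}M^{\#\tau}=D\;E\,\mathrm{tr}\Big(\sum_{n=1}^M(u_nu_n^H-I)\Big)^\ell.$$

The equality is Wick's formula again, for $M$ independent Gaussian vectors. By (3), the right side is at most $Dm(C\sqrt{Mm})^\ell$. Take $\ell$th roots. □

*Lemma 7:* The operator $Z=\frac1N\sum_n(u_nu_n^H-I)\otimes(v_nv_n^H-I)$ satisfies

$$\|h(Z)\|_{L^{2m}}\le C\Big(\frac m{\sqrt{Nk}}+\frac km\Big).$$

*Proof:* On $S^k(\mathbb C^m)$, let $K_n$ be the sum of the $k$ operators that apply $v_nv_n^H$ to one factor. Its eigenvalues are $\|v_n\|^2t$ for $t=0,\dots,k$. Its kernel is $S^k(v_n^\perp)$, so its range has a fraction $k/(m+k-1)$ of the full dimension.

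Let $\Pi_n$ be the projection onto this range, multiplied by $\min\{1,\|v_n\|^2/(2m)\}$. Then $K_n\succeq2m\Pi_n$. By unitary invariance and Schur's lemma, $E\Pi_n=\mu I$ with

$$2m\mu=\frac k{m+k-1}\,E\min\{\|v_n\|^2,2m\}.$$

The last expectation lies in $[m-\frac14,m]$, since $\|v_n\|^2$ has mean and variance $m$, and $(t-2m)_+\le(t-m)^2/(4m)$. Therefore

$$1-k/m\le2m\mu/k\le1.$$

Put $M_0=Nk/m\ge m$ and $Y=\|\sum_n(\Pi_n-\mu I)\|$. The space $S^k(\mathbb C^m)$ has dimension at most $4^m$, and $N\mu\le M_0/2$. The matrix Bernstein inequality [25] gives

$$\Pr(Y\ge t)\le2\cdot4^m\exp\big(-t^2/(M_0+t)\big).$$

Thus $\|Y\|_{L^{2m}}\le C\sqrt{M_0m}$. Apply Lemma 6 conditionally on the $v_n$, with $M=\lceil M_0+Y\rceil$. Averaging gives $\|X\|_{L^{2m}}\le C\sqrt{M_0m}$.

Let $\rho\in\mathcal D_k$ have extension $\tilde\rho$, supported on $S^{k+1}\subset\mathbb C^m\otimes S^k$. By symmetry,

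$$\begin{aligned}\frac1N\sum_n\mathrm{tr}\big[\rho\,(u_nu_n^H\otimes v_nv_n^H)\big]&=\frac1{Nk}\sum_n\mathrm{tr}\big[\tilde\rho\,(u_nu_n^H\otimes K_n)\big]\\&\ge\frac2{M_0}\big(N\mu-Y-\|X\|\big)\\&\ge1-\frac km-\frac2{M_0}\big(Y+\|X\|\big).\end{aligned}$$

Finally, $Z$ differs from $\frac1N\sum_nu_nu_n^H\otimes v_nv_n^H-I$ by two sample covariance errors. By (3), these contribute at most $C\sqrt{m/N}\le Cm/\sqrt{Nk}$. □

### B. The General Case: Coupling With Gaussians

For an admissible vector $\xi$, let

$$\mathcal E_\xi(\alpha,\beta)=\frac{\exp(\alpha^T\xi+\beta^T\bar\xi)}{E\exp(\alpha^T\xi+\beta^T\bar\xi)}.$$

Its derivatives at the origin are the Appell polynomials of $\xi$. Let $W(\xi)$ be the matrix whose $((i,j),(i',j'))$ entry is $\partial_{\alpha_i}\partial_{\alpha_j}\partial_{\beta_{i'}}\partial_{\beta_{j'}}\mathcal E_\xi(0,0)$.

Write $\Theta=E\xi\xi^H$ and $\Xi=\xi\xi^H-\Theta$. The moments of $\xi$ of bidegrees $(1,0)$, $(2,0)$, and $(2,1)$ vanish. Multiplying $\mathcal E_\xi$ by its denominator and applying Leibniz's rule therefore gives

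$$(\xi\xi^H)^{\otimes2}-E(\xi\xi^H)^{\otimes2}=W(\xi)+(I+F)(\Xi\otimes\Theta+\Theta\otimes\Xi). \tag{17}$$

*Lemma 8:* There is a constant $C_0>0$, depending only on $\gamma$, such that every admissible $\xi$ can be coupled with a pair of independent vectors $u,v\sim\mathcal{CN}(0,I_m)$ for which

$$W(\xi)=C_0\,E\big[(uu^H-I)\otimes(vv^H-I)\,\big|\,\xi\big].$$

*Proof:* First let $\xi$ be scalar. For $0\le a,b\le2$, put $P_{ab}(\xi)=\partial_\alpha^a\partial_\beta^b\mathcal E_\xi(0,0)$. Let $H_{ab}$ be the corresponding polynomials for a standard complex Gaussian $g$. For a small constant $\varrho>0$, we construct a coupling with

$$E[H_{ab}(g)\mid\xi]=\varrho^{a+b}P_{ab}(\xi),\qquad0\le a,b\le2. \tag{18}$$

If $\xi=0$, any Gaussian $g$ works. If $\xi$ is Gaussian, take $g=\varrho\xi+\sqrt{1-\varrho^2}\,g_0$ with $g_0$ an independent standard Gaussian.

Suppose that $\xi$ is a source. The nine functions $H_{ab}(g)\mathbf 1\{|g|\le1\}$ are linearly independent in Gaussian $L^2$. Let $\phi_{ab}$ be the dual basis of their span. These functions are bounded, and $E[H_{a'b'}\overline{\phi_{ab}}]=\delta_{aa'}\delta_{bb'}$. Uniqueness of the dual basis gives $\overline{\phi_{ab}}=\phi_{ba}$.

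Given $\xi$, let $g$ have the following density relative to Gaussian measure:

$$1+\sum_{(a,b)\ne(0,0)}\varrho^{a+b}P_{ab}(\xi)\,\overline{\phi_{ab}(g)}.$$

This function is real because $\overline{P_{ab}}=P_{ba}$. It is positive for small $\varrho$ because $|\xi|\le1/\gamma$. By duality, it integrates to one and satisfies (18). Since $EP_{ab}(\xi)=0$ for $(a,b)\ne(0,0)$, the marginal law of $g$ is exactly Gaussian.

For a vector $\xi$, couple the coordinates independently with the same $\varrho$. The generating functions factor over coordinates, so (18) gives

$$E[W(g)\mid\xi]=\varrho^4W(\xi).$$

Now take an independent $g'\sim\mathcal{CN}(0,I_m)$, and put $u=(g+g')/\sqrt2$ and $v=(g-g')/\sqrt2$. These are independent standard Gaussian vectors. Integrating over $g'$ gives

$$E\big[\mathcal E_u(\alpha,\beta)\,\mathcal E_v(\alpha',\beta')\mid g,\xi\big]=\mathcal E_g\Big(\frac{\alpha+\alpha'}{\sqrt2},\frac{\beta+\beta'}{\sqrt2}\Big).$$

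Differentiating once in each of the four arguments yields $E[(uu^H-I)\otimes(vv^H-I)\mid g,\xi]=W(g)/4$. The lemma follows with $C_0=4\varrho^{-4}$. □

*Theorem 9:* Let $\xi(1),\dots,\xi(N)\in\mathbb C^m$ be i.i.d. and admissible, with $1\le k\le m$ and $Nk\ge m^2$. With probability at least $1-e^{-2m}$, every $\rho\in\mathcal D_k$ satisfies

$$\frac1N\sum_n\mathrm{tr}\big[\rho\,(\xi(n)\xi(n)^H)^{\otimes2}\big]\ge\mathrm{tr}\big[\rho\,E(\xi\xi^H)^{\otimes2}\big]-C\Big(\frac m{\sqrt{Nk}}+\frac km\Big). \tag{19}$$

*Proof:* Let $\Delta$ be the sample average of the left side of (17). Apply Lemma 8 independently to each sample, and define $Z$ as in Lemma 7. By (17) and Jensen's inequality,

$$h(\Delta)\le C_0\,E[h(Z)\mid\xi(1),\dots,\xi(N)]+4\Big\|\frac1N\sum_n\Xi(n)\Big\|.$$

Lemma 7 and (3) bound the $L^{2m}$ norm of the right side by $C(m/\sqrt{Nk}+k/m)$. Markov's inequality completes the proof. □

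*Corollary 10:* Let $k=\lceil C_1p^2/N\rceil$, where $C_1$ is a sufficiently large constant. If $p$ and $N/p$ are large enough in terms of $C_1$ and $\gamma$, the data (4) are persistently exciting of order $k$ with probability at least $1-C\exp(-p^{1/3})$.

*Proof:* Put $m=d+2p$. Let $\xi$ consist of the $d$ sources, $p$ standard Gaussians, and $p$ zeros. We may write $y=\sqrt2\,T\xi$ with

$$T=\big[\hat R^{-1/2}A/\sqrt2,\ \ \hat R^{-1/2}\Sigma^{1/2}/\sqrt2,\ \ (I-Q/2)^{1/2}\big].$$

Since $TT^H=I$, the map $\rho\mapsto(T^H)^{\otimes2}\rho\,T^{\otimes2}$ sends $\mathcal D_k$ over $\mathbb C^p$ into $\mathcal D_k$ over $\mathbb C^m$. The error in (19) is $O(C_1^{-1/2}+C_1p/N+1/p)$. Together with (11), this proves (12).

By (5), (6), and (11), the left side of (13) has mean at least $\Lambda^{-3}-O(\sqrt{p/N})$. Each $z_i^Hy$ is sub-Gaussian. Truncate $|z_i^Hy|^4$ at $N^{2/3}$ and apply Bernstein's inequality. For a given $i$, (13) then fails with probability at most $C\exp(-cN^{1/3})$. Sum over $i$. □

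## VI. A LOWER BOUND FOR POLYNOMIAL TESTS

The exponent $p^2/N$ also appears in a testing problem that any separation algorithm would solve. Fix $\gamma<1$, and let $s$ be uniform on the circle or on an $L$-PSK alphabet with $L\ge4$. Consider two hypotheses for $N$ samples in $\mathbb C^m$.

- $\mathcal H_0$: the samples are i.i.d. $\mathcal{CN}(0,I)$.
- $\mathcal H_1$: a uniform unit vector $u$ is drawn once. Given $u$, the samples are i.i.d. copies of $\sqrt\gamma\,us+e$, where $e\sim\mathcal{CN}(0,I-\gamma uu^H)$ is independent of $s$.

Append $d-1$ simulated sources, each on its own sensor. Under $\mathcal H_1$ this gives an instance of (1) satisfying A1) and A2), with $p=m+d-1$. If $p\ge2d$, then $m\ge p/2$.

A successful separator returns a beamformer whose first $m$ coordinates, once normalized, give an output with fourth moment at most $2-c$. Under $\mathcal H_0$, every unit vector gives fourth moment $2$. Another $N$ samples therefore decide the hypothesis.

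The next bound uses the standard low-degree calculation [26], [27], adapted to complex CM signals.

*Theorem 11:* There are absolute constants $c,C>0$ such that, for $N\ge m$, every polynomial $f$ of degree $D\le cm^2/N$ in the samples and their conjugates satisfies

$$|E_1f-E_0f|^2\le C\,\frac N{m^2}\,\mathrm{Var}_0f.$$

*Proof:* Let $\psi_{ab}=H_{ab}/\sqrt{a!b!}$, for $a,b\ge0$, be the orthonormal complex Hermite polynomials. Under $\mathcal H_1$, the mean of $\psi_{ab}(u^Hx)$ is $\mu_{ab}=\gamma^{(a+b)/2}E\psi_{ab}(s)$. It vanishes for $1\le a+b\le3$.

Put $\Phi(t)=\sum_{a,b}|\mu_{ab}|^2t^{a+b}$. For $|s|=1$, Mehler's formula gives

$$\sum_{a,b}t^{a+b}|\psi_{ab}(s)|^2=(1-t^2)^{-1}e^{2t/(1+t)}.$$

Hence $\Phi(1/2)\le2.6$, and so $\Phi(t)\le1+26t^4$ on $[0,1/2]$.

Let $u'$ be an independent copy of $u$, and put $\zeta=u^Hu'$. Under $\mathcal H_0$, the inner product of $\psi_{ab}(u^Hx)$ and $\psi_{a'b'}(u'^Hx)$ is $\delta_{aa'}\delta_{bb'}\zeta^a\bar\zeta^b$. The degree-$j$ part of the likelihood ratio thus has squared norm at most $c_jE|\zeta|^j$, where $c_j$ is the coefficient of $t^j$ in $\Phi(t)^N$. Note that $c_1=c_2=c_3=0$.

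For $4\le j\le D\le N$, evaluation at $t=(j/16N)^{1/4}$ gives $c_j\le(CN/j)^{j/4}$. Also $E|\zeta|^{2j}\le j!/m^j$, so $E|\zeta|^j\le(j/m)^{j/2}$. By the Cauchy–Schwarz inequality,

$$|E_1f-E_0f|^2\le\mathrm{Var}_0f\,\sum_{j=4}^D\Big(\frac{CNj}{m^2}\Big)^{j/4}.$$

If $CND/m^2\le1/2$, the sum is $O(N/m^2)$. □

Thus polynomial tests need degree of order $p^2/N$, which is the order $k$ used in Theorem 5. This is a lower bound for a restricted class of tests, not for all algorithms.

## VII. CONCLUSION

Under A1) and A2), blind separation in unknown Gaussian noise has relative loss $O(p/N)$ for every $N\ge Cp$, at a computational cost of $N^C(N/p)^{Cp^2/N}$. Any fixed fraction of $p^2$ samples therefore suffices in polynomial time, at any fixed SNR.

The constants grow very rapidly as $\gamma$ decreases, and the algorithm is not proposed as a practical receiver. Binary PSK is excluded by A1). The lower bound uses colored noise and excess sensors, and we have not proved a counterpart for square mixtures in white noise.

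## APPENDIX
## PROOF OF THE UNIFORM BOUND (8)

Let $\tilde y=(1,y^T)^T$. The moments defining $\Gamma(w)$ are blocks of $E[\chi\tilde y\tilde y^H]$. This matrix has bounded norm, and $|E\chi|\ge1/2$ for small $\theta$. It therefore suffices to estimate it within $C\sqrt{p/N}$, uniformly in $w$.

Treat the real and imaginary parts of $\chi$ separately. Take a $\frac14$-net of the unit sphere of $\mathbb C^{p+1}$ with at most $9^{2p+2}$ points. Fix a net point $v$ and $\psi\in\{\cos,\sin\}$, and put $a=|v^H\tilde y|^2$. We must bound

$$\sup_{\|w\|\le1}\Big|\frac1N\sum_na_n\psi\big(2\theta\,\mathrm{Re}\,w^Hy(n)\big)-E\,a\psi\big(2\theta\,\mathrm{Re}\,w^Hy\big)\Big|.$$

Let $t=\sqrt{N/p}$, and split $a=a'+a''$ with $a'=a\mathbf 1\{a\le t\}$.

Since $a$ is subexponential, $Ea''\le C/t$ and $Ee^{ca''}\le1+Ce^{-ct}$. Except with probability $e^{-10p}$, Chernoff's bound gives

$$\frac1N\sum_na_n''\le C(e^{-ct}+p/N)\le C/t.$$

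Let $U$ be the supremum above with $a'$ in place of $a$. Symmetrization and the contraction principle [28, Ch. 11] give

$$EU\le CN^{-1/2}\big(E\,a^2(1+\|y\|^2)\big)^{1/2}\le C\sqrt{p/N}.$$

The summands are bounded by $t$ and have bounded variance. Talagrand's inequality in Bousquet's form [28, Ch. 12] gives, except with probability $e^{-10p}$,

$$U\le2EU+C\sqrt{p/N}+Ctp/N\le C\sqrt{p/N}.$$

A union bound over $v$ and $\psi$ proves (8). □
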